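\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\tX}{\tilde X}
\newcommand{\tx}{\tilde x}
\newcommand{\rw}{\hat\theta^{\textnormal{RW}}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Prediction-Powered Inference for Arbitrary Estimators:\\ Exact Debiasing and Sharp Label Thresholds}
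\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions from machine learning models often stand in for costly measurements, with a small labeled subsample used to correct their errors. The Predict-Then-Debias estimator makes this correction with only black-box access to the analysis, but its efficiency guarantees are asymptotic and concern estimators that behave like averages. We give a finite-sample theory for arbitrary bounded algorithms. Under independent labeling with known probabilities, debiasing each row separately is exactly unbiased for the algorithm's mean output on a \emph{benchmark}, such as a subsample of the true data or the true data with known noise added. This holds however poor the predictions are. When units are independent and the estimator matches the benchmark's variance for every additive statistic, it does so for every algorithm.

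For one imputed variable with errors of size at most $\Delta$, and a benchmark with Gaussian noise of standard deviation $\sigma$, we determine exactly the fraction of units that must be labeled to match the mean squared error of every algorithm, even allowing adaptive labeling and biased estimators. It is about $(\Delta/\sigma)^2$ when $\Delta/\sigma$ is small. A second exact threshold, about $0.8\,\Delta/\sigma$, governs computation: above it one call to the algorithm is enough, and below it exponentially many are needed in the worst case. Finally, for IID data with plentiful, uniformly $\varepsilon$-accurate predictions of known distribution, every bounded estimation problem under squared loss with $n$ labels is equivalent to a localized classical problem with $n/\varepsilon$ observations, up to constants in the sample size and the radius of localization.
\end{abstract}

\section{Introduction}

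A growing share of scientific data consists of model outputs: land cover read from satellite images, or survey answers coded by a language model. Prediction-powered inference \citep{PPI} corrects an analysis of such data by measuring the truth on a random subsample. Its efficiency theory is largely a theory of averages. It applies to regression coefficients and quantiles because these are approximately averages in large samples. Many analyses are not, including model selection, nonsmooth functional estimation, and goodness-of-fit testing. We ask what predictions are worth for an analysis about which nothing is known, and how many labels are needed to debias it.

\subsection{Problem setup}

There are $N$ units. Unit $i$ has a true row $X_i$ and an imputed row $\tX_i$, in which some variables, either responses or covariates, have been replaced by predictions. Every $\tX_i$ is observed. The true row is observed when $I_i=1$, which happens with a known probability $\pi_i$. The investigator has an algorithm $\calA$ that was written for true data.

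\citet{Kluger25}, building on \citet{Chen00}, study the \emph{Predict-Then-Debias} (PTD) estimator $\hat\theta^\bullet+\hat\Omega(\hat\gamma^\circ-\hat\gamma^\bullet)$. Here $\hat\theta^\bullet$ and $\hat\gamma^\bullet$ are the outputs of $\calA$ on the true and the imputed rows of the labeled units, $\hat\gamma^\circ$ is its output on the unlabeled units, and $\hat\Omega$ is a tuning matrix. Suppose all three are asymptotically linear, the parameter is scalar, and $\pi_i=\pi$. They show that with optimal tuning, $n=\pi N$ labels are asymptotically worth
\begin{equation}\label{eq:PTDess}
\frac{n}{1-(1-\pi)\rho^2}
\end{equation}
true observations, where $\rho$ is the correlation between the true and the imputed influence functions. Without linearity this gain can disappear (Proposition \ref{prop:PTD}).

To state a goal that makes sense for every algorithm, we compare against a \emph{benchmark} data set $Y$, obtained from the true data in a known way. We use two kinds.
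\begin{enumerate}
\item \textit{A smaller sample:} $Y$ consists of $m$ true rows, where $m$ may far exceed the number of labels.
\item \textit{A noisier sample:} $Y$ consists of all $N$ true rows, with independent noise of known distribution applied to the costly variables.
\end{enumerate}
Some degradation is unavoidable, since an algorithm that returns one chosen row cannot be matched exactly unless that row is labeled. We say that an estimator $\hat\theta$ \emph{matches} $\calA$ if
\begin{equation}\label{eq:match}
\e\|\hat\theta-t\|^2\le \e\|\calA(Y)-t\|^2\qquad\text{for every } t.
\end{equation}
Whatever $\calA$ was meant to estimate, a matching estimator estimates it at least as well.

\paragraph{Preview example.} Take $N=10^6$ grid cells, with arbitrary spatial dependence, and one imputed covariate whose error is at most $0.1\sigma$. Let the benchmark be the true data with $\mathcal N(0,\sigma^2)$ noise added to that covariate. By Theorem \ref{thm:thresholds}, labeling $0.990\ldots\%$ of the cells is enough to match every bounded algorithm, and no smaller fraction is. With $7.97\%$ labeled, a single call to the algorithm suffices. With $2\%$ labeled, matching is possible, but any black-box method needs more than $10^{190}$ calls for some algorithms.

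\subsection{An exact solution: debiasing every row}

Let $S(x,\cdot)$ be the distribution of a benchmark row when the true row is $x$. Let $K_i$ be a working guess at $S(X_i,\cdot)$ that uses only predictions, for instance $K_i=S(\tX_i,\cdot)$. We apply the predict-then-debias idea to the distribution of each row:
\[
M_i=\underbrace{K_i}_{\text{prediction}}+\underbrace{\frac{I_i}{\pi_i}\bigl(S(X_i,\cdot)-K_i\bigr)}_{\text{correction}} .
\]
This is an observable signed measure of total mass one. The \emph{row-wise} PTD estimator is
\begin{equation}\label{eq:RW}
\rw=\int \calA(y_1,\dots,y_N)\,M_1(\mathrm d y_1)\cdots M_N(\mathrm d y_N).
\end{equation}
Expanding the product gives the naive estimate, then a weighted correction for each labeled row, then one for each pair of labeled rows, and so on. For an average, only the first two kinds of terms survive, and they form the usual augmented inverse probability weighted estimator. The higher-order terms take the place of the linearity assumption.

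Algorithm \ref{alg:RW} evaluates \eqref{eq:RW} by calling $\calA$ on ordinary, unweighted data sets. Its output is conditionally unbiased for $\rw$, with Monte Carlo variance at most $\Gamma^2\sup\|\calA\|^2/B$. The factor $\Gamma$ is exponential in the number of labels. Section \ref{sec:labels} determines when an exponential cost can be avoided.

\begin{algorithm}
\caption{Row-wise Predict-Then-Debias (Monte Carlo version)}\label{alg:RW}
\begin{algorithmic}[1]
\State $\Gamma\gets\prod_{i:I_i=1}(2/\pi_i-1)$
\For{$b=1,\dots,B$}
\State Put each labeled unit $i$ in a set $J$ independently with probability $1/(2-\pi_i)$
\State Draw $y_i\sim S(X_i,\cdot)$ for $i\in J$ and $y_i\sim K_i$ for $i\notin J$, independently
\State $\hat\theta^{(b)}\gets(-1)^{\sum_i I_i-|J|}\,\Gamma\,\calA(y_1,\dots,y_N)$
\EndFor
\State \Return $B^{-1}\sum_{b}\hat\theta^{(b)}$
\end{algorithmic}
\end{algorithm}

\subsection{Our contribution}

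Our guarantees hold in finite samples, for bounded measurable algorithms, under independent labeling with known probabilities.
\begin{itemize}
\item The row-wise estimator is exactly unbiased for any predictions. With independent units, it matches every algorithm as soon as it matches every additive statistic (Theorem \ref{thm:main}). Tests and confidence sets then transfer from the benchmark, with error probabilities multiplied by at most four.
\item For IID data and a correct working distribution, formula \eqref{eq:PTDess} holds for every algorithm, with $\rho$ replaced by its worst value over all averages. In that case the estimator has the smallest variance among unbiased estimators (Theorem \ref{thm:iid}).
\item For uniformly $\varepsilon$-accurate predictions of known distribution and $\pi\le\varepsilon\le1/2$, the minimax squared-error risk of every bounded estimation problem lies between two localized classical risks at sample sizes of order $n/\varepsilon$ (Theorem \ref{thm:minimax}).
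\item For one imputed variable with bounded errors and a Gaussian benchmark, we find the exact number of labels needed to match every algorithm, and the row-wise estimator attains it. We also find the exact, larger threshold below which exponentially many calls are needed (Theorem \ref{thm:thresholds}). The corresponding criteria are given for every finite error model (Theorem \ref{thm:general}).
\end{itemize}

Two limitations should be kept in mind. First, only unbiasedness is free of assumptions on the predictions. Our variance and coverage guarantees need an accuracy condition, and we give no method for checking it from data. Second, the results describe what is statistically possible. For asymptotically linear estimators, the PTD bootstrap of \citet{Kluger25} is far cheaper and remains the practical choice.

\subsection{Related work}

\paragraph{Asymptotically linear estimators:} The first-order correction goes back to survey sampling and to \citet{RRZ94}. Black-box versions appear in \citet{Chen00}, \citet{Zrnic24}, \citet{Miao24} and \citet{Kluger25}. Recent work treats general regular estimators \citep{Zou26}, efficiency \citep{Ji25,LeeKim26,vdL26}, and multiwave or clustered designs \citep{KlugerBates26,Broska26}. The efficiency statements in this line rest on first-order expansions.

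\paragraph{Beyond first order:} The closest statistical work is \citet{Kim24}, who study semi-supervised U-statistics and add a second-order correction for bivariate kernels. Estimator \eqref{eq:RW} carries corrections of every order, and our bounds are uniform in the order. Among finite-sample wrappers, \citet{Csillag25} debias the factors of a product e-value, and \citet{Bashari25} wrap general procedures at the price of a relaxed error level. We know of no earlier variance guarantee or label threshold for arbitrary prediction-powered estimators.

\paragraph{Signed corrections:} Undoing independent noise by a product of signed measures is a known device in population recovery \citep{Dvir12} and quantum error mitigation \citep{Temme17}, and Algorithm \ref{alg:RW} is the sign-sampling scheme of the latter. It is also related in spirit to SIMEX \citep{Cook94}. Those methods invert a known noise law. Here the law of the prediction errors is unknown, and only the labeling is inverted.

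\paragraph{Comparison of experiments:} Our two thresholds correspond to two classical orders: sufficiency \citep{Blackwell53} and the less-noisy order \citep{Korner77,Makur18}. Erasures are less noisy than other channels of comparable strength, and this comparison tensorizes \citep{Samorodnitsky16,PW17}; see \citet{Abbe20} for a $\chi^2$ argument. Theorem \ref{thm:general}(a) is that known tensorization combined with a minimax theorem. It is not constructive, and its estimator depends on the estimand and on the error model. Estimator \eqref{eq:RW} is explicit, needs no estimand, and stays unbiased when the error model is wrong. A related contrast between functions and relations occurs for noisy queries \citep{Gavinsky19,BenDavid20}, and our lower bounds on calls adapt the correlation task used there.

\section{Properties of the row-wise estimator}\label{sec:properties}

\subsection{Formal setting and assumptions}

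All sample spaces are standard Borel. An \emph{algorithm} is a bounded measurable function with values in $\mathbb R^d$ or in a separable Hilbert space. The size of the bound enters none of our theorems. The variance of a random vector $U$ means $\e\|U-\e U\|^2$. For a measure $M$ we write $Mh=\int h\rd M$, and $Sh(x)=\int h(y)S(x,\mathrm dy)$. Given the data, the benchmark rows $Y_i\sim S(X_i,\cdot)$ are independent.

\begin{assumption}[Labeling]\label{ass:label}
Given $(X_i,\tX_i)_{i=1}^N$, the $I_i$ are independent Bernoulli$(\pi_i)$ variables. The probabilities $\pi_i\in(0,1]$ and the distributions $K_i$ are known functions of the imputed rows.
\end{assumption}

\begin{assumption}[Independent units]\label{ass:indep}
The pairs $(X_i,\tX_i)$ are independent, and $\pi_i$ and $K_i$ depend only on $i$ and $\tX_i$.
\end{assumption}

The pairs may have different distributions, or be nonrandom. Assumption \ref{ass:indep} is dropped in Section \ref{sec:dependent}. Under both assumptions, conditioning on $(X_i,\tX_i)$ gives
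\begin{equation}\label{eq:oneunit}
\var(M_ih)=\var\bigl(Sh(X_i)\bigr)+\e\Bigl[\Bigl(\frac1{\pi_i}-1\Bigr)\bigl(Sh(X_i)-K_ih\bigr)^2\Bigr].
\end{equation}
Define the \emph{design effect} $D_i$ as the smallest constant such that
\[
\var(M_ih)\le D_i\var\bigl(h(Y_i)\bigr)\quad\text{for all bounded real }h,
\]
with $D_i=\infty$ if there is none. Thus $\max_iD_i\le1$ says exactly that the estimator matches every additive statistic $\sum_ih_i(y_i)$.

\subsection{Mean and variance of the row-wise estimator}

Under Assumption \ref{ass:indep} the $Y_i$ are independent. Let $\calA=\sum_{J\subseteq\{1,\dots,N\}}\calA_J$ be the decomposition of \citet{Hoeffding48} with respect to their law, so that $\var(\calA(Y))=\sum_{J\ne\varnothing}\e\|\calA_J(Y)\|^2$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:label} hold.
\begin{enumerate}[(a)]
\item For every algorithm, $\e[\rw\mid (X_i,\tX_i)_{i=1}^N]=\e[\calA(Y)\mid (X_i)_{i=1}^N]$.
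\item If Assumption \ref{ass:indep} also holds and the $D_i$ are finite, then
\[
\var(\rw)\le\sum_{J\neq\varnothing}\Bigl(\prod_{i\in J}D_i\Bigr)\e\|\calA_J(Y)\|^2 .
\]
\item Under Assumption \ref{ass:indep}, $\rw$ matches every algorithm if and only if $\max_iD_i\le1$.
\end{enumerate}
\end{theorem}

Proofs are in the appendices. Since indicators are algorithms, matching also controls probabilities, including very small ones. For a set $E$ of benchmark data sets, let $\hat p(E)=(M_1\otimes\dots\otimes M_N)(E)$.

\begin{corollary}\label{cor:tests}
Suppose that $\rw$ matches every algorithm.
\begin{enumerate}[(a)]
\item For a benchmark test with rejection region $E$, the test that rejects when $\hat p(E)\ge1/2$ has at most four times the probability of rejecting, and at most four times the probability of accepting.
\item For a jointly measurable confidence set $C(y)$, the set $\hat C=\{t:\hat p(\{y:t\in C(y)\})\ge1/2\}$ has at most four times the miscoverage and four times the expected volume of $C(Y)$.
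\item For any real statistic $T$, bounded or not, and any $r>0$, there is an estimator $\hat T$, computed from $\hat p$, with $\pr(|\hat T-\theta|>3r)\le24\,\pr(|T(Y)-\theta|>r)$ for every $\theta$.
\end{enumerate}
\end{corollary}

\subsection{Effective sample size and the optimal working distribution}\label{sec:iid}

For the rest of Section \ref{sec:properties}, Assumption \ref{ass:label} holds and the units are IID copies of a pair $(X,\tX)$ with law $Q$. We take $\pi_i=\pi(\tX_i)$, $K_i=K(\tX_i,\cdot)$ and $S(x,\cdot)=\delta_x$, so that no noise is added. Write $D$ for the common design effect.

Let $\calA$ be a symmetric algorithm that takes $m\le N$ rows. Symmetry costs nothing, since averaging over orderings preserves the mean and does not increase the variance. Let $v_k$ be the part of $\var(\calA(X_1,\dots,X_m))$ that comes from Hoeffding components of order $k$, and define
\[
\rw_m=\binom Nm^{-1}\sum_{i_1<\dots<i_m}\int\calA\rd(M_{i_1}\otimes\dots\otimes M_{i_m}).
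\]

\begin{theorem}\label{thm:iid}
In the setting just described:
\begin{enumerate}[(a)]
\item $\rw_m$ is unbiased for $\e\calA(X_1,\dots,X_m)$ under every law $Q$. If $D<\infty$, then
\[
\var(\rw_m)\le\sum_{k=1}^m\Bigl(\frac{mD}{N}\Bigr)^kv_k .
\]
In particular, $\rw_m$ matches $\calA(X_1,\dots,X_m)$ whenever $m\le N/D$.
\item Suppose that $\pi(\cdot)$ is bounded away from zero and $K$ is the conditional law of $X$ given $\tX$ under $Q$. Then $\rw_m$ has the smallest variance at $Q$ among all estimators that are unbiased for $\e\calA(X_1,\dots,X_m)$ under every law.
\item Suppose in addition that $\pi$ is constant, $n=\pi N$, and $X$ is nondegenerate. Then
\[
\frac ND=\frac{n}{1-(1-\pi)\rho_*^2},\qquad\rho_*^2=\inf_h\frac{\var(\e[h(X)\mid\tX])}{\var(h(X))} .
\]
If $N/D<m\le N$, some sample mean of $m$ rows is matched by no such unbiased estimator.
\end{enumerate}
\end{theorem}

The estimator has the bias of $\calA$ at sample size $m$, not at sample size $n$. This matters in nonparametric and high-dimensional problems, where bias is part of the leading error.

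The quantity $\rho_*$ can be close to one for accurately classified categorical variables. For continuous variables with smooth additive errors it is typically zero, because rapidly oscillating functions of $X$ cannot be predicted. In that case the noisy benchmark of Section \ref{sec:labels} is the informative one.

\subsection{Efficiency of the row-wise estimator}

We first compare the two ways of debiasing in the standard model of noise sensitivity \citep{BKS99}.

\begin{proposition}\label{prop:PTD}
Let $\tX$ equal $X$ with probability $\rho$ and be an independent copy of $X$ otherwise. Let $\pi$ be constant, let $n=\pi N$ be an integer, and let $\calA$ be a real symmetric algorithm on $n$ rows with $V=\sum_kv_k>0$. Given that $n$ units are labeled, the PTD estimator with any fixed tuning parameter has variance at least
\[
V-\frac1V\Bigl(\sum_k\rho^kv_k\Bigr)^2 .
\]
The estimator $\rw_n$ with $K(\tx,\cdot)=\delta_{\tx}$ has variance at most $\sum_k\{1-(1-\pi)(2\rho-1)\}^kv_k$.
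\end{proposition}

For $1/2<\rho<1$ and $\pi<1$, nonlinearity acts on the two estimators in opposite directions. As the variance of $\calA$ moves to higher orders, the fraction of it that PTD retains tends to one, while the fraction that the row-wise estimator retains tends to zero. With $\rho=0.9$, $\pi=0.1$ and all variance at order five, the two bounds are about $0.65V$ and $0.002V$.

We next compare against all estimators, biased or not, one problem at a time. Let $P_0$ be the law of $\tX$. Call the predictions \emph{uniformly $\varepsilon$-accurate} if, for every measurable set $E$,
\begin{equation}\label{eq:accurate}
\pr(X\ne\tX,\ \tX\in E)\le\varepsilon P_0(E)\quad\text{and}\quad\pr(X\ne\tX,\ X\in E)\le\varepsilon P_0(E).
\end{equation}
For a classifier, this asks for precision and recall of about $1-\varepsilon$ in each class, at each value of the observed covariates. The errors are otherwise arbitrary.

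Fix $P_0$, any model $\mathcal P$ for the law $P$ of $X$, and any bounded estimand $\theta(P)$ in a separable Hilbert space. Let $R_{\mathrm{PP}}$ be the minimax mean squared error in the prediction-powered experiment, over all laws of $(X,\tX)$ that satisfy \eqref{eq:accurate} and have $\tX\sim P_0$ and $P\in\mathcal P$. Let $R(m,r)$ be the minimax mean squared error from $m$ true observations over
\[
\{P\in\mathcal P:(1-r)P_0\le P\le(1+r)P_0\},
\]
and let $R^{\mathrm{Poi}}(m,r)$ be the same quantity with a Poisson$(m)$ sample size. The risk over an empty class is zero.

\begin{theorem}\label{thm:minimax}
If $\pi$ is constant, $\pi\le\varepsilon\le1/2$ and $n=\pi N$, then
\[
R^{\mathrm{Poi}}\Bigl(\frac{4n}{\varepsilon},\frac\varepsilon3\Bigr)\ \le\ R_{\mathrm{PP}}\ \le\ R\Bigl(\Bigl\lfloor\frac{n}{9\varepsilon}\Bigr\rfloor,\varepsilon\Bigr).
\]
\end{theorem}

In every such problem, then, the predictions do two things. They localize $P$ to relative accuracy of order $\varepsilon$, and they multiply the sample size by a factor of order $1/\varepsilon$. If $P_0$ is unknown, the same proof bounds the risk by the classical minimax risk over all of $\mathcal P$ with $\lfloor n/(9\varepsilon)\rfloor$ observations. The law of the predictions need not share any smoothness or sparsity that $\mathcal P$ imposes on the truth.

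\section{Label thresholds}\label{sec:labels}

\subsection{Dependent data}\label{sec:dependent}

With a noisy benchmark, independence of the units can be dropped. Write $\chi^2(K\|\mu)=\int(\mathrm dK/\mathrm d\mu-1)^2\rd\mu$, which is infinite if $K$ has no density with respect to $\mu$. Let
\[
D_i^*=\Bigl(\frac1{\pi_i}-1\Bigr)\,\chi^2\bigl(K_i\,\|\,S(X_i,\cdot)\bigr),\qquad\text{with }D_i^*=0\text{ if }\pi_i=1.
\]

\begin{proposition}\label{prop:dependent}
Under Assumption \ref{ass:label} alone, suppose that $\e[\prod_{i\in J}D_i^*\mid X_1,\dots,X_N]\le1$ for every set $J$. Then $\rw$ matches every algorithm, both conditionally on the true data and unconditionally.
\end{proposition}

The condition holds in particular when every $D_i^*\le1$. The data may then be a spatial field, a time series or a fixed population, and the errors may depend on it in any way.

\subsection{Two exact thresholds}

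Consider a fixed data set with one imputed real variable, whose true values are $x_i$ and whose predictions are $\tx_i$. The other variables are absorbed into $\calA$. Call $x$ \emph{admissible} if $|x_i-\tx_i|\le\Delta_i$ for all $i$, where the $\Delta_i>0$ are known. The benchmark is $Y_i=x_i+\sigma Z_i$, with $Z_i$ independent standard normal. If the variable is a response that already carries independent Gaussian noise of variance $\sigma_0^2$, the benchmark is the same regression model with noise variance $\sigma_0^2+\sigma^2$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $Z\sim\mathcal N(0,1)$, and put $s_i=\Delta_i/\sigma$. Define
\[
p_1(s)=1-e^{-s^2/2}\,\e\sech(sZ),\qquad p_2(s)=2\Phi(s)-1,\qquad L_j=\sum_{i=1}^Np_j(s_i).
\]
As $s\to0$, we have $p_1(s)\sim s^2$ and $p_2(s)\sim\sqrt{2/\pi}\,s$. In the lower bounds below, a \emph{procedure} may be randomized and may choose its labels adaptively. A \emph{black-box} procedure learns about $\calA$ only by calling it on data sets of its choice, and may interleave calls with labels.

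\begin{theorem}\label{thm:thresholds}
For every $N$:
\begin{enumerate}[(a)]
\item Let Assumption \ref{ass:label} hold with $\pi_i\ge p_1(s_i)$. Let $K_i$ be the law of $\tx_i+\sigma U$, where $U$ has density proportional to $\varphi(u)\sech(s_iu)$. Then $\rw$ matches every algorithm at every admissible $x$.
\item There are a real algorithm $\calA$ and an estimand $\theta(x)$ with the following property. Any procedure, even one that knows both, whose mean squared error is at most that of $\calA(Y)$ at every admissible $x$ uses at least $L_1$ labels in expectation at some admissible $x$.
\item Let Assumption \ref{ass:label} hold with $\pi_i\ge p_2(s_i)$. Then one can generate from the observed data a data set with exactly the law of $Y$, at every admissible $x$. Hence one call matches every algorithm.
\item Consider a black-box procedure that uses at most $n<L_2$ labels and at most $B$ calls, and let $\delta=\exp\{-(L_2-n)^2/(8N)\}$. There are an admissible $x$, a sign $b\in\{-1,1\}$ and an algorithm with values in $\{0,b\}$ such that
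\[
\pr(\calA(Y)=b)\ge1-\delta\quad\text{but}\quad\pr(\text{the procedure's output has sign }b)\le\tfrac12+B\delta .
\]
\end{enumerate}
\end{theorem}

In part (d), the benchmark has mean squared error at most $\delta$ about $b$, and the procedure has at least $1/2-B\delta$. Matching therefore forces $B\ge1/(2\delta)-1$. When all $s_i$ equal $s$ and a fixed fraction $\pi$ is labeled, there are three regimes as $N$ grows.
\begin{center}
\begin{tabular}{ll}
\hline
Labeled fraction & Matching every algorithm\\
\hline
$\pi<p_1(s)$ & is impossible\\
$p_1(s)\le\pi<p_2(s)$ & is possible, but needs $e^{\Omega(N)}$ calls in the worst case\\
$\pi\ge p_2(s)$ & takes one call\\
\hline
\end{tabular}
\end{center}
Three consequences follow. Exact unbiasedness costs no extra labels. The best weighted design for all algorithms at once labels in proportion to $\Delta_i^2$ when errors are small, whereas Neyman allocation for a single mean labels in proportion to $\Delta_i$. And in the middle regime, no black-box scheme with polynomially many refits can match every algorithm, whether it is based on PTD, the bootstrap or multiple imputation.

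\subsection{General error models}

Both thresholds are determined by a single unit, and this remains true for other kinds of errors. Let $\{Q_a:a\in\mathcal S\}$ be a finite list of possible laws for one pair $(X,\tX)$. Suppose Assumptions \ref{ass:label} and \ref{ass:indep} hold with $\pi_i=\pi(\tX_i)$, and that unit $i$ has law $Q_{a_i}$ for an arbitrary unknown \emph{state} $a_i\in\mathcal S$. Let $O_i$ denote what is observed about unit $i$: the pair $(\tX_i,I_i)$, together with $X_i$ if $I_i=1$.

\begin{theorem}\label{thm:general}
In this setting:
\begin{enumerate}[(a)]
\item The following are equivalent.
\begin{enumerate}[(i)]
\item For every $N$, every estimand $\theta:\mathcal S^N\to\mathbb R^d$ and every algorithm, some function of $O_1,\dots,O_N$ has mean squared error at most that of $\calA(Y)$ at every state vector.
\item For every prior on $a_1$ and every $f:\mathcal S\to\mathbb R$,
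\[
\var(\e[f(a_1)\mid O_1])\ge\var(\e[f(a_1)\mid Y_1]).
\]
\end{enumerate}
\item If one Markov kernel carries the law of $O_1$ to the law of $Y_1$ in every state, then one call matches every algorithm. Otherwise there is a $c>0$ with the following property. For every $N$ and every black-box procedure that sees $O_1,\dots,O_N$ and makes at most $B\ge1$ calls, there are a state vector, a sign $b$ and an algorithm with values in $\{0,b\}$ such that $\pr(\calA(Y)=b)\ge1-e^{-cN}$, while the procedure's output has sign $b$ with probability at most $1/2+4Be^{-cN}$.
\end{enumerate}
\end{theorem}

For classification errors, the gap between the two criteria is much wider than in Theorem \ref{thm:thresholds}.

\begin{corollary}\label{cor:binary}
Suppose that one binary variable is imputed, the benchmark flips it with probability $q\in(0,1/2)$, and Assumption \ref{ass:label} holds with constant $\pi$. Fix $\varepsilon\in(0,1/2)$. Suppose that, given the true data, the probability that all units in a set $J$ are misclassified is at most $\varepsilon^{|J|}$, for every $J$. Let $c_q=(1-2q)^2/\{q(1-q)\}$.
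\begin{enumerate}[(a)]
\item If $\pi\ge c_q\varepsilon/(1+c_q\varepsilon)$, then $\rw$ with $K_i=S(\tX_i,\cdot)$ matches every algorithm.
\item If $\pi\ge1-2q$, one call suffices and the predictions can be ignored. If $\pi<1-2q$, the exponential lower bound of Theorem \ref{thm:general}(b) holds over this class of errors.
\end{enumerate}
\end{corollary}

The sufficient labeling rate in (a) vanishes with the error rate. The threshold in (b) does not depend on the error rate at all. For worst-case black boxes, a method with subexponentially many calls needs the same labeled fraction with a very accurate classifier as with none.

\subsection{Cluster and stratified sampling}

Clusters that are labeled independently are covered by treating each cluster as a unit. For example, suppose the benchmark adds $\mathcal N(0,\sigma^2)$ noise to every imputed entry, and the errors in cluster $i$ have Euclidean norm at most $\Delta_i$. With $K_i=S(\tX_i,\cdot)$, the $\chi^2$ divergence is at most $e^{\Delta_i^2/\sigma^2}-1$. By Proposition \ref{prop:dependent}, it is enough that $\pi_i\ge1-e^{-\Delta_i^2/\sigma^2}$. The same bound handles several imputed variables.

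Now suppose a simple random sample of $n_h$ out of $N_h$ units is labeled in stratum $h$. Draw independent $n_h'\sim\text{Binomial}(N_h,\pi_h)$, and keep $n_h'$ of the labels at random. This reproduces Assumption \ref{ass:label} unless some $n_h'>n_h$. The probability bounds of Corollary \ref{cor:tests} therefore hold with the extra term $\sum_h\pr(n_h'>n_h)$. That term is small when there are a few large strata and $\pi_h$ is slightly below $n_h/N_h$.

\begin{remark}[Many small strata]
Fine stratification can rule out matching altogether. In the setting of Theorem \ref{thm:thresholds} with equal $\Delta_i$, take $H$ strata of size $k$, each containing an unlabeled unit. Let $x_i=\tx_i+\Delta g_i$ with $g_i=\pm1$, and let $\theta$ be the average over strata of the product of the $g_i$ in the stratum. Replacing each $g_i$ by $\sgn(Y_i-\tx_i)/p_2(s)$ gives an unbiased benchmark estimator with variance at most $p_2(s)^{-2k}/H$. Now draw $\theta$ uniformly from $\{-1,1\}$, and draw $g$ uniformly subject to every stratum having product $\theta$. The labels are independent of $\theta$, so every estimator based on them has worst-case mean squared error at least one.
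\end{remark}

\appendix

\section{Proofs for Section \ref{sec:properties}}

The variance bounds all come from one lemma. We state it for general random measures, because Theorem \ref{thm:minimax} uses it in both directions.

\begin{lemma}\label{lem:tensor}
Let $M_1,\dots,M_N$ be independent random signed measures, each with total mass one and integrable total variation. Suppose that $\mu_i=\e M_i$ is a probability measure, and that $\var(M_ih)\le D_i\var_{\mu_i}(h)$ for all bounded real $h$, with $D_i<\infty$. Let $F$ be an algorithm with Hoeffding components $F_J$ under $\mu=\bigotimes_i\mu_i$, and put $U_J=\int F_J\rd\bigotimes_{i\in J}M_i$. Then $\int F\rd\bigotimes_iM_i=\sum_JU_J$, the $U_J$ are orthogonal, $U_\varnothing=\mu F$, and
\[
\e\|U_J\|^2\le\Bigl(\prod_{i\in J}D_i\Bigr)\int\|F_J\|^2\rd\mu .
\]
\end{lemma}

\begin{proof}
Expanding in an orthonormal basis, we may assume that $F$ is real. Let $E_i$ be the operator that integrates out coordinate $i$ against $\mu_i$. We use the everywhere-defined version
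\[
F_J=\prod_{i\in J}(\mathrm{id}-E_i)\prod_{i\notin J}E_i\,F .
\]
It is bounded, depends only on the coordinates in $J$, and satisfies $E_iF_J\equiv0$ for $i\in J$. Since $F=\sum_JF_J$ everywhere and each $M_i$ has mass one, the first identity follows.

Let $Y'\sim\mu$ be independent of the $M_i$. For $0\le j\le N$, set
\[
H_j=\int F_J\rd\bigl(M_1\otimes\dots\otimes M_j\otimes\delta_{Y'_{j+1}}\otimes\dots\otimes\delta_{Y'_N}\bigr),
\]
so that $H_0=F_J(Y')$ and $H_N=U_J$. If $j\notin J$, then $H_j=H_{j-1}$. If $j\in J$, condition on $M_1,\dots,M_{j-1}$ and $Y'_{j+1},\dots,Y'_N$. Then $H_j=M_jh$ and $H_{j-1}=h(Y_j')$ for a fixed bounded $h$ with $\mu_jh=0$. Hence $\e H_j^2\le D_j\,\e H_{j-1}^2$, and iterating gives the bound.

Finally, let $J\ne J'$, say with $j\in J\setminus J'$. Given all the measures except $M_j$, the variable $U_{J'}$ is fixed and $U_J$ has mean zero. So $\e[U_JU_{J'}]=0$.
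\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Given the data, the $M_i$ are independent with means $S(X_i,\cdot)$, and \eqref{eq:RW} is linear in each $M_i$. This proves (a).

Under Assumption \ref{ass:indep}, the $M_i$ are also independent unconditionally. The mean of $M_i$ is the law of $Y_i$, and its total variation is at most $1+2I_i/\pi_i$, which has expectation three. Lemma \ref{lem:tensor} gives (b).

If every $D_i\le1$, then $\rw$ has the mean of $\calA(Y)$ and no larger variance, which gives \eqref{eq:match}. Conversely, for $\calA(y)=h(y_i)$ we have $\rw=M_ih$. Taking $t=\e h(Y_i)$ in \eqref{eq:match} shows that $D_i\le1$. \qed

\subsection{Proof of Corollary \ref{cor:tests}}

Apply \eqref{eq:match} to the indicator of $E$, with $t=0$ and with $t=1$. This gives $\e\hat p(E)^2\le\pr(Y\in E)$ and $\e(1-\hat p(E))^2\le\pr(Y\notin E)$. By Markov's inequality,
\begin{equation}\label{eq:four}
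\pr\bigl(\hat p(E)\ge\tfrac12\bigr)\le4\,\pr(Y\in E),\qquad\pr\bigl(\hat p(E)<\tfrac12\bigr)\le4\,\pr(Y\notin E).
\end{equation}
This is (a). For (b), use the second inequality at the true parameter, and integrate the first over $t$.

For (c), let $E_t=\{y:|T(y)-t|\le2r\}$ for $t\in r\mathbb Z$. Let $\hat T$ be the first $t$, in a fixed enumeration, with $\hat p(E_t)\ge1/2$, and let $\hat T=0$ if there is none. Write $\beta=\pr(|T(Y)-\theta|>r)$. If $t_0$ is a grid point nearest to $\theta$, then $E_{t_0}\supseteq\{|T-\theta|\le r\}$, so $t_0$ fails to qualify with probability at most $4\beta$. The sets $E_t$ with $|t-\theta|>3r$ lie in $\{|T-\theta|>r\}$, and no $y$ belongs to more than five of them. By \eqref{eq:four} and a union bound, one of them qualifies with probability at most $20\beta$. \qed

\subsection{Proof of Theorem \ref{thm:iid}}

\paragraph{Part (a).} Unbiasedness follows from Theorem \ref{thm:main}(a), applied to each set of $m$ units. By symmetry, all Hoeffding components of order $k$ are given by one function $f_k$, and $v_k=\binom mk\e\|f_k(X_1,\dots,X_k)\|^2$. For $|J|=k$, let $U_J=\int f_k\rd\bigotimes_{i\in J}M_i$. A fixed set of size $k$ lies in a fraction $\binom mk/\binom Nk$ of the sets of size $m$. Therefore
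\[
\rw_m-\e\rw_m=\sum_{k=1}^m\frac{\binom mk}{\binom Nk}\sum_{|J|=k}U_J .
\]
By Lemma \ref{lem:tensor}, the terms are orthogonal and $\e\|U_J\|^2\le D^k\e\|f_k\|^2$. The variance is thus at most $\sum_k\binom mk\binom Nk^{-1}D^kv_k$. Finally, $\binom mk/\binom Nk\le(m/N)^k$.

\paragraph{Part (b).} We show that $\rw_m$ lies in the closed span of the likelihood ratios, which is the classical criterion for a locally best unbiased estimator \citep{Barankin49}. We may assume that $\calA$ is real. Let $U$ be another unbiased estimator with finite variance at $Q$, and put $V=U-\rw_m$. Then $V$ has mean zero under every law. Below, expectations are under $Q$.

For a bounded function $r(x,\tx)$, define
\[
\Lambda_ir=I_i\,r(X_i,\tX_i)+(1-I_i)\,\e[r(X_i,\tX_i)\mid\tX_i].
\]
If $r$ is a probability density with respect to $Q$, then $\Lambda_ir$ is the likelihood ratio of the observation on unit $i$. Hence
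\begin{equation}\label{eq:orth}
\e\Bigl[V\prod_{i=1}^N\Lambda_ir\Bigr]=0 .
\end{equation}
By scaling, \eqref{eq:orth} holds for every bounded $r\ge0$. For an arbitrary bounded $r$, the left side evaluated at $r+c$ is a polynomial in $c$ that vanishes for all large $c$. So \eqref{eq:orth} holds for every bounded $r$. Substitute $r=\sum_{j=1}^Nt_jr_j$ and take the coefficient of $t_1\cdots t_N$. This shows that $V$ is orthogonal to $\sum_\tau\prod_i\Lambda_ir_{\tau(i)}$, where $\tau$ runs over permutations.

For bounded $h$, take $r(x,\tx)=Kh(\tx)+\{h(x)-Kh(\tx)\}/\pi(\tx)$, which is bounded. Because $K$ is the true conditional law, $\e[r\mid\tX]=Kh(\tX)$, and so $\Lambda_ir=M_ih$. Also $\Lambda_i1=1$. It follows that $V$ is orthogonal to the row-wise estimator of every symmetrized product $h_1\otimes\dots\otimes h_m$.

These products span a dense subspace of the symmetric square-integrable functions of $(X_1,\dots,X_m)$. By \eqref{eq:oneunit}, $D\le1/\inf\pi<\infty$. Part (a) then shows that the map from $\calA$ to $\rw_m$ is continuous in $L^2$. Hence $\e[V\rw_m]=0$, and $\var(U)=\var(\rw_m)+\var(V)$.

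\paragraph{Part (c).} By \eqref{eq:oneunit}, $\var(M_ih)=\var(h(X))+(1/\pi-1)\,\e\var(h(X)\mid\tX)$. Therefore $D=1+(1/\pi-1)(1-\rho_*^2)$, which rearranges to the stated formula. If $m>N/D$, choose $h$ with $\var(M_ih)/N>\var(h(X))/m$. For $\calA=m^{-1}\sum_ih(x_i)$ we have $\rw_m=N^{-1}\sum_iM_ih$. Its variance exceeds that of $\calA(X_1,\dots,X_m)$, and by (b) no unbiased estimator does better. \qed

\subsection{Proof of Proposition \ref{prop:PTD}}

The imputed rows have the same law as the true rows, and $\e[h(\tX)\mid X]=\rho h(X)$ when $h$ has mean zero. Applying this to one coordinate at a time in each Hoeffding component gives $\mathrm{Cov}(\hat\theta^\bullet,\hat\gamma^\bullet)=\sum_k\rho^kv_k$. Both estimators have variance $V$, so
\[
\min_\Omega\var(\hat\theta^\bullet-\Omega\hat\gamma^\bullet)=V-\frac1V\Bigl(\sum_k\rho^kv_k\Bigr)^2 .
\]
Given the set of labeled units, $\Omega\hat\gamma^\circ$ is independent of these terms and can only add variance.

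Next, $\e(h(X)-h(\tX))^2=2(1-\rho)\var(h(X))$. By \eqref{eq:oneunit}, $\pi D=\pi+2(1-\rho)(1-\pi)=1-(1-\pi)(2\rho-1)$. Apply Theorem \ref{thm:iid}(a) with $m=n$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Projecting onto the closed convex hull of the estimands does not increase risk, so we may restrict attention to bounded estimators.

\paragraph{Upper bound.} The difference $P(E)-P_0(E)$ is the difference of the two probabilities in \eqref{eq:accurate}. Hence $(1-\varepsilon)P_0\le P\le(1+\varepsilon)P_0$. For bounded $h$ with $Ph=0$,
\[
\e\bigl(h(X)-h(\tX)\bigr)^2\le2\,\e\bigl[\{h(X)^2+h(\tX)^2\}1\{X\ne\tX\}\bigr]\le4\varepsilon P_0h^2\le8\varepsilon Ph^2 .
\]
With $K(\tx,\cdot)=\delta_{\tx}$, equation \eqref{eq:oneunit} gives $D\le1+8\varepsilon/\pi\le9\varepsilon/\pi$. So $N/D\ge n/(9\varepsilon)$ for every law in the class. By Theorem \ref{thm:iid}(a), every estimator based on $\lfloor n/(9\varepsilon)\rfloor$ true rows is matched throughout the class. When that number is zero, such an estimator is a constant and matches itself.

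\paragraph{Lower bound.} Let $P\in\mathcal P$ lie between $(1-\varepsilon/3)P_0$ and $(1+\varepsilon/3)P_0$. Put $\eta=2\varepsilon/3$ and $P'=P_0+(P-P_0)/\eta$. Then $P'$ is a probability measure between $P_0/2$ and $3P_0/2$. Define a joint law as follows: draw $\tX\sim P_0$, set $X=\tX$ with probability $1-\eta$, and otherwise draw $X\sim P'$ independently. Then $X\sim P$, and \eqref{eq:accurate} holds because $\eta\le\varepsilon$ and $\eta P'\le\varepsilon P_0$.

Add a new symbol $*$ to the sample space, and let $\xi_1,\dots,\xi_N$ be IID from
\[
\mu=(1-\pi\eta)\delta_*+\pi\eta P' .
\]
The observed data can be generated from the $\xi_i$ without knowing $P$. Draw $\tX_i\sim P_0$. If $\xi_i\ne*$, label the unit with $X_i=\xi_i$. If $\xi_i=*$, label it with $X_i=\tX_i$ with probability $\pi(1-\eta)/(1-\pi\eta)$, and otherwise leave it unlabeled. Averaging a prediction-powered estimator over this extra randomness gives an algorithm $F(\xi_1,\dots,\xi_N)$ that does not depend on $P$ and has no larger risk.

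We now match $F$ using true data alone. Take a sample from $P$ of size Poisson$(4n/\varepsilon)$, and assign its points uniformly at random to $N$ groups. The groups are independent samples of size Poisson$(4\pi/\varepsilon)$. Define
\[
M_i'=(1-\pi\eta)\delta_*+\pi\eta P_0+\frac\varepsilon4\sum_{x\in\text{group }i}(\delta_x-P_0).
\]
This measure has mass one, and its mean is $(1-\pi\eta)\delta_*+\pi\eta P_0+\pi(P-P_0)=\mu$. Since $P\le(7/6)P_0$,
\[
\var(M_i'h)=\frac{\pi\varepsilon}{4}\,P(h-P_0h)^2\le\frac{7\pi\varepsilon}{24}\var_{P_0}(h).
\]
Since $P'\ge P_0/2$,
\[
\var_\mu(h)\ge\pi\eta\var_{P'}(h)\ge\frac{\pi\varepsilon}{3}\var_{P_0}(h).
\]
Lemma \ref{lem:tensor} therefore applies with $D_i=1$. The estimator $\int F\rd\bigotimes_iM_i'$ has risk at most that of $F$ at every such $P$. \qed

\section{Proofs for Section \ref{sec:labels}}

We use the inequality of \citet{Hoeffding63} in the following form. A sum of at most $N$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $t\ge0$ or more with probability at most $\exp\{-2t^2/(N\ell^2)\}$. The same bound holds below the mean.

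\subsection{Proof of Proposition \ref{prop:dependent}}

Condition on all true and imputed rows. Then the $M_i$ are independent with means $\mu_i=S(X_i,\cdot)$. By the Cauchy--Schwarz inequality,
\[
\var(M_ih)=\Bigl(\frac1{\pi_i}-1\Bigr)(K_ih-\mu_ih)^2\le D_i^*\var_{\mu_i}(h).
\]
The $D_i^*$ are almost surely finite, by the hypothesis for singletons. Let $\calA_J$ be the Hoeffding components under $\mu=\bigotimes_i\mu_i$. Lemma \ref{lem:tensor} bounds the conditional mean squared error about $t$ by
\[
\|\mu\calA-t\|^2+\sum_{J\ne\varnothing}\Bigl(\prod_{i\in J}D_i^*\Bigr)\int\|\calA_J\|^2\rd\mu .
\]
Only the $D_i^*$ in this expression depend on the imputed rows. Its expectation given the true rows is therefore at most $\int\|\calA-t\|^2\rd\mu$. \qed

\subsection{Proof of Theorem \ref{thm:thresholds}}

We work in the coordinate $u=(y-\tx_i)/\sigma$. The benchmark value of unit $i$ then has density $\varphi(u-z)=\varphi(u)e^{zu-z^2/2}$, where $z=(x_i-\tx_i)/\sigma\in[-s,s]$ and $s=s_i$.

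\paragraph{Part (a).} Let $c=\e\sech(sZ)$, so that $K_i$ has density $\varphi(u)\sech(su)/c$. By the symmetry of $Z$,
\[
1+\chi^2\bigl(K_i\,\|\,S(x_i,\cdot)\bigr)=\frac{e^{z^2/2}}{c^2}\,\e\bigl[\cosh(zZ)\sech^2(sZ)\bigr].
\]
The right side increases with $|z|$. At $|z|=s$ it equals $e^{s^2/2}/c=1/(1-p_1(s))$. Hence the divergence is at most $p_1(s)/(1-p_1(s))$, and $\pi_i\ge p_1(s)$ gives $D_i^*\le1$. Apply Proposition \ref{prop:dependent}.

\paragraph{Part (b).} Let $U_i=(Y_i-\tx_i)/\sigma$, and take
\[
\theta(x)=\sum_i\frac{x_i-\tx_i}{\Delta_i},\qquad\calA(Y)=\sum_i\tanh(s_iU_i).
\]
Use the prior $x_i=\tx_i+\Delta_ig_i$, with independent uniform signs $g_i$. Then $U_i$ has density $\varphi(u)e^{-s_i^2/2}\cosh(s_iu)$, and $\e[g_i\mid U_i]=\tanh(s_iU_i)$. The average risk of $\calA(Y)$ is
\[
\sum_i\e\sech^2(s_iU_i)=\sum_ie^{-s_i^2/2}\,\e\sech(s_iZ)=N-L_1 .
\]
Now fix the internal randomness of a procedure and a possible sequence of labels. Whether that sequence occurs depends only on the signs it reveals. Given the sequence, the remaining signs are thus independent and uniform, and the posterior variance of $\theta$ is the number of unlabeled units. The procedure's average risk is at least $N$ minus its expected number of labels. That expected number is therefore at least $L_1$ on average over the prior, and hence at some $x$.

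\paragraph{Part (c).} For all $|z|\le s$ we have $\varphi(u-z)\ge\varphi(|u|+s)$, and the right side integrates to $1-p_2(s)$. Let $k(u)=\varphi(|u|+s)/(1-p_2(s))$. For an unlabeled unit, draw $u$ from $k$. For a labeled unit, draw it from $\{\varphi(u-z)-(1-\pi_i)k(u)\}/\pi_i$, which is a probability density because $\pi_i\ge p_2(s)$. The draws are independent across units, and each has density $\varphi(u-z)$.

\paragraph{Part (d).} Use the prior from (b), and let $b$ be an independent uniform sign. Define
\[
\calA(y)=b\cdot1\Bigl\{\sum_ig_i\sgn(y_i-\tx_i)>\frac{L_2+n}{2}\Bigr\}.
\]
For every fixed $g$, the variables $g_i\sgn(Y_i-\tx_i)$ are independent with means $p_2(s_i)$. Hoeffding's inequality with $t=(L_2-n)/2$ and $\ell=2$ gives $\pr(\calA(Y)\ne b)\le\delta$.

Consider a \emph{dummy run} of the procedure, in which labels are answered truthfully and every call is answered with zero. At the time of any call, the input $y$ is determined by the past, and the unlabeled signs are independent and uniform given the past. The labeled units contribute at most $n$ to the sum that defines $\calA(y)$. By Hoeffding's inequality, $\calA(y)\ne0$ with probability at most $\delta$.

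The real run agrees with the dummy run unless one of these at most $B$ events occurs. The dummy output is independent of $b$. So the real output has sign $b$ with probability at most $1/2+B\delta$ on average over $(g,b)$, and hence for some $(g,b)$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\paragraph{Part (a).} Assume (i). Take $N=1$, $\theta=f$ and $\calA(Y_1)=\e[f(a_1)\mid Y_1]$. Averaging the risk inequality over the prior gives $\e\var(f(a_1)\mid O_1)\le\e\var(f(a_1)\mid Y_1)$, which is (ii).

Assume (ii), and fix any prior on $\mathcal S^N$. Generate all the $O_i$ and $Y_i$ independently given the states; this changes neither experiment. We compare Bayes risks one coordinate of $\theta$ at a time. For $1\le j\le N$, let
\[
\mathcal F=\sigma(O_1,\dots,O_{j-1},Y_{j+1},\dots,Y_N),\qquad f(a_j)=\e[\theta\mid\mathcal F,a_j].
\]
Let $W$ be either $O_j$ or $Y_j$. Given $a_j$, it is independent of $\mathcal F$ and of the other states. Hence $\e[\theta\mid\mathcal F,W]=\e[f(a_j)\mid\mathcal F,W]$, and the Bayes risk from $(\mathcal F,W)$ is
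\[
\e\bigl[\var(\theta\mid\mathcal F)-\var\bigl(\e[f(a_j)\mid\mathcal F,W]\mid\mathcal F\bigr)\bigr].
\]
Apply (ii), with the conditional law of $a_j$ given $\mathcal F$ as the prior. It shows that replacing $Y_j$ by $O_j$ does not increase the Bayes risk. Doing so for $j=1,\dots,N$, the Bayes risk from $O_1,\dots,O_N$ is at most the average risk of $\calA(Y)$.

Let $\nu$ be the sum of the laws of $(O_1,\dots,O_N)$ over all state vectors. The estimators with values in the convex hull of $\theta(\mathcal S^N)$ form a convex, weakly compact subset of $L^2(\nu;\mathbb R^d)$, and they include a Bayes rule for each prior. Consider an estimator's average risk minus that of $\calA(Y)$. It is convex and weakly lower semicontinuous in the estimator, and linear in the prior. The minimax theorem of \citet{Sion58} allows the minimum and maximum of such a function over compact convex sets to be exchanged. So one estimator makes this difference nonpositive for all priors. Taking point masses gives (i).

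\paragraph{Part (b).} If the kernel exists, apply it to each unit and call $\calA$ on the result. Otherwise we use Blackwell's theorem \citep{Blackwell53,Torgersen91}. For two experiments with the same finite parameter set, if no kernel carries the first to the second, then some prior, finite action set and payoff $w$ with values in $[0,1]$ give the second a strictly larger optimal expected payoff.

Let $v_O<v_Y$ be these optimal payoffs for $O_1$ and $Y_1$. Let $d(Y_1)$ be an optimal decision, and put $\eta=(v_Y-v_O)/4$ and $c=2\eta^2$. Draw the states IID from the prior, and define
\[
\calA(y)=b\cdot1\Bigl\{\sum_iw(a_i,d(y_i))>N(v_O+2\eta)\Bigr\}.
\]
Call a state vector \emph{typical} if $\sum_i\e[w(a_i,d(Y_i))\mid a_i]\ge N(v_Y-\eta)$. By Hoeffding's inequality, it is typical with probability at least $1-e^{-cN}$, and $\pr(\calA(Y)=b)\ge1-e^{-cN}$ at every typical state vector. If $e^{-cN}>1/2$, the claimed bound on the procedure exceeds one, so assume $e^{-cN}\le1/2$.

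In the dummy run, each input $y$ is a function of the observations and the internal randomness. Given these, the states are independent, and
\[
\e\bigl[w(a_i,d(y_i))\mid O_1,\dots,O_N,y\bigr]\le v(O_i),\qquad v(O_i)=\max_{\alpha}\e[w(a_i,\alpha)\mid O_i].
\]
The $v(O_i)$ are IID with mean $v_O$. If $\calA(y)\neq0$, then either $\sum_iv(O_i)>N(v_O+\eta)$, or the payoff sum exceeds its conditional mean by $N\eta$. Each event has probability at most $e^{-cN}$.

So some dummy input has $\calA(y)\ne0$ with probability at most $2Be^{-cN}$, on average over the states. Typical state vectors have probability at least $1/2$, so at one of them this probability is at most $4Be^{-cN}$. Fix that state vector. The dummy output does not depend on $b$, so for one choice of $b$ it has sign $b$ with probability at most $1/2$. \qed

\subsection{Proof of Corollary \ref{cor:binary}}

The $\chi^2$ divergence between Bernoulli$(q)$ and Bernoulli$(1-q)$ is $c_q$ in either direction. Thus $D_i^*=(1/\pi-1)c_q1\{X_i\ne\tX_i\}$, and
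\[
\e\Bigl[\prod_{i\in J}D_i^*\Bigm|X_1,\dots,X_N\Bigr]\le\{(1/\pi-1)c_q\varepsilon\}^{|J|}\le1
\]
under the condition in (a). Apply Proposition \ref{prop:dependent}.

For (b), code the variable as $\pm1$. Suppose $\pi\ge1-2q$. Keep each label with probability $(1-2q)/\pi$, and fill every other row with a fair coin. The result has exactly the benchmark law.

For the converse, take four states $(x,e)$ with $x\in\{-1,1\}$ and $e\in\{0,\varepsilon\}$. In state $(x,e)$ the true value is $x$, and the prediction is wrong with probability $e$. Every state vector satisfies the hypothesis on the errors. Suppose a kernel as in Theorem \ref{thm:general}(b) exists, and let $t(O_1)\in[-1,1]$ be the conditional mean of its output. For $e\in[0,1]$, let $m_x(e)$ be the mean of $t(O_1)$ when the true value is $x$ and the error probability is $e$.

The function $m_x$ is affine, and it equals $(1-2q)x$ at $e=0$ and at $e=\varepsilon$. It is therefore constant. At $e=1/2$ the prediction is a fair coin for both values of $x$, so the unlabeled outcomes contribute equally to $m_1$ and $m_{-1}$. Hence
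\[
2(1-2q)=m_1(\tfrac12)-m_{-1}(\tfrac12)\le2\pi .
\]
When $\pi<1-2q$ no such kernel exists, and Theorem \ref{thm:general}(b) applies. \qed

\end{document}
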